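# Set Cover With Few Bits Per Item

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Disk-based algorithms for Set Cover keep the sets on disk and a record of the covered items in memory. For items with long names, Cormode, Karloff and Wirth suggested holding this record in a Bloom filter. That takes a constant number of bits per item, but may leave some items uncovered. We ask whether a better method could cover them all.

We study algorithms that make $P$ forward scans of a single file, possibly rewriting it, with $b\ge1$ bits of memory for each of $n$ items. Finding a cover within a factor $n^{1-\varepsilon}$ of the optimum requires $Pb=\Omega(\log\log n)$. Below this threshold, an algorithm that keeps a logarithmic approximation factor can be forced to leave $n^{1-o(1)}$ items uncovered. On inputs of size $n\,\mathrm{polylog}\,n$ the bound is tight for $O(\sqrt n)$-approximate covers, and for building a perfect hash function that replaces the filter. On all inputs of polynomial size, three read-only scans and $O(\sqrt{\log n\log\log n})$ bits per item suffice, with high probability, to build such a function. A Bloom filter would need order $\log n$ bits per item to be as reliable.

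**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** set cover, Bloom filter, lower bound, perfect hashing

## 1. INTRODUCTION

Large instances of Set Cover seldom arrive with their items numbered from 1 to $n$:

- In a web crawl, the items are URLs.
- In document selection, they are words or phrases.
- In sequence analysis, they are substrings of a genome.

In each case the universe is just the collection of names that occur in the file. An algorithm has to discover this universe while covering it.

The Disk-Friendly Greedy (DFG) algorithm of Cormode, Karloff and Wirth [9] finds a cover within a factor $1+p\ln n$ of the optimum. For fixed $p>1$, it reads only a constant multiple of the input. It does, however, keep the covered items in memory. For items with long names, Section 5 of [9] proposes a Bloom filter with a constant number of bits per item. It observes that false positives can leave items uncovered, and leaves the significance of this open.

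One can suppress the false positives by spending $\Theta(\log n)$ bits per item, or by dividing the names among $\Theta(\log n)$ scans. But the file can be read more than once, and a later scan might catch the mistakes of an earlier one. Could a few scans and a few bits per item be enough to cover everything?

**Our Contributions.** Write $N$ for the total size of the sets, $P$ for the number of scans and $b\ge1$ for the bits of memory per item.

- For algorithms that scan and rewrite a single file, the answer is no. Any $n^{1-\varepsilon}$-approximation needs $Pb=\Omega(\log\log n)$, already when $N\le n\log n$. Below this threshold, a solution as small as DFG promises can be forced to miss $n^{1-o(1)}$ items (Theorem 1).
- When $N\le n\,\mathrm{polylog}\,n$, read-only preprocessing with $Pb=O(\log\log n)$ replaces the filter by an exact structure of $O(n)$ bits. This tradeoff is optimal over the whole range from constant $b$ to constant $P$ (Theorem 2 and Corollary 1).
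- For every polynomial $N$, the same preprocessing can be done with $Pb=O(\sqrt{\log n\log\log n})$ (Theorem 2).

The lower bound does not apply to algorithms that regroup the data by item through several scratch files, as external sorting or building an inverted index would. DFG was designed to avoid that step. Our results are asymptotic, and we have not optimized constants or internal computation.

**Outline of the paper.** Section 2 fixes the model. Section 3 proves the lower bound, and Section 4 gives the algorithms. Section 5 draws consequences for related problems, and Section 6 states what remains open.

### 1.1 Prior work

The tradeoffs between passes, space and approximation for streaming Set Cover were established by Emek and Rosén [10], Chakrabarti and Wirth [8], and Assadi and Sundaresan [2]. Those results allow logarithmic factors in space. Our question lies inside that factor.

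A filter with false positive rate $\epsilon$ needs about $\log(1/\epsilon)$ bits per item [7]. A perfect hash function needs only $O(1)$ [12], and can be built in little memory from a list of *distinct* keys [14]. Here the keys repeat, and the difficulty is to tell a repetition from a collision.

The closest lower bounds concern two parties holding $n$ names each. Sağlam and Tardos [17] showed that deciding disjointness in $r$ rounds costs $\Theta(n\log^{(r)}n)$ bits, where $\log^{(r)}$ is the iterated logarithm. Brody *et al.* [6] find the whole intersection at this cost in $O(r)$ rounds; see also [13]. Reductions from these problems therefore cannot exclude constant $b$ with $O(\log^*n)$ scans. We show that $\Omega(\log\log n)$ scans are needed.

Our proof uses a direct sum argument in the style of Bar-Yossef *et al.* [3]. Like the counting lower bounds of [5, 1], it exploits the memory limit at many points of the stream. The idea that solving many copies forces a tiny error on each appears in [16]. Our algorithms borrow multiset fingerprints [15], the comparison of consecutive accesses from memory checking [4], and the recovery of a few "stragglers" from power sums [11].

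## 2. TECHNICAL BACKGROUND

### 2.1 Set Cover with named items

The input is a file of non-empty sets $S_1,\dots,S_m$, not necessarily distinct, each given as a list of names. The universe is their union, and $N=\sum_i|S_i|$. The algorithm knows upper bounds on $N$ and on the number of distinct items. We call the latter $n$, and take it to be a sufficiently large power of two. Both $N$ and the length of a name are at most $n^{O(1)}$. Logarithms are binary, $\lambda=\log n$, and $[j]=\{1,\dots,j\}$.

### 2.2 Memory and disk

A *scanning algorithm* has $bn$ bits of memory, where $b\ge1$, and makes $P$ scans. Each scan reads a file from front to back. It may meanwhile write one new file, with arbitrary contents, for the next scan to read. Indices of chosen sets go to a write-only output.

For the lower bound, computation and a read-only random string are free. Our algorithms write no files, and pay for every random bit they store.

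## 3. THE LOWER BOUND

**THEOREM 1.** *For each $1\le k\le n/4$ there is a distribution on instances with at most $n$ items, names of at most $2\log n$ bits, $N\le n\log n$, and optimum $k$, with the following property. Suppose a scanning algorithm has $Pb\le(\log\log n)/2000$ and, with probability at least $2/3$, outputs at most $n/\log^2n$ sets that leave at most $g$ items uncovered. Then*
$$g+1\ \ge\ k\,2^{-\sqrt{\log n}}.$$

Taking $k=2^{\lceil\sqrt{\log n}\rceil+1}$ excludes complete covers within a factor $n^{1-\varepsilon}$ of the optimum, for every fixed $\varepsilon>0$. Taking $k=\lfloor n/\log^4n\rfloor$ shows that a solution with at most $\log^2n$ times the optimal number of sets can be forced to miss $n^{1-o(1)}$ items.

### 3.1 Where an item can hide

We arrange the input in rows and columns. Each column repeats one item for a random number of rows and then stops. In a few columns, a new item takes over just where the old one stops.

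A checksum of everything below a given row could expose the new item. To use it, though, one must know which columns extend below that row. With $R$ rows, knowing this for every row takes $\log R$ bits per column. Alternatively, one could describe the items that stop at each row. A $1/R$ fraction of the columns stop there, so about $bR$ bits are available for each. When $R=2^{\Theta(Pb)}$, the first option is too expensive, and the second still errs with probability about $2^{-PbR}$. The proof shows that no other strategy does substantially better.

### 3.2 The instances

Set
$$B=\lfloor(\log\lambda)/200\rfloor,\qquad R=2^{48B+4},\qquad \delta=2^{-R^2}.$$
For large $n$ we have $R^2\le256\lambda^{0.48}\le\sqrt\lambda-2$, so
$$\delta\ge4\cdot2^{-\sqrt\lambda}.\tag{1}$$

We fill a table with $R$ rows and $n/2$ columns. Its entries are pairs $(c,v)\in[n/2]\times[n]$ or a filler item $*$. There are two kinds of column.

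- A *plain* column $c$ has a uniform value $v_c\in[n]$ and an independent uniform length $\ell_c\in[R]$. It holds $(c,v_c)$ in rows $1,\dots,\ell_c$, and $*$ below.
- A *split* column starts in the same way, but with $\ell_c$ uniform in $[R-1]$. We then draw $y$ uniformly from $[n]\setminus\{v_c\}$ and $\ell'$ uniformly from $\{\ell_c+1,\dots,R\}$. Rows $\ell_c+1,\dots,\ell'$ hold the *hidden item* $(c,y)$, and later rows hold $*$.

We choose $k-1$ distinct columns at random to be split, and fill all columns independently. The set $S_1$ consists of row 1 together with $*$. Every entry of the remaining rows then becomes a singleton set, listed row by row.

The optimum is $k$: it takes $S_1$ and one singleton for each hidden item. The bounds on items, names and $N$ are immediate. DFG puts all the singletons in one bucket, so on these instances it is a scanning algorithm with $P=2$.

**Example.** In Figure 1, the second column is split and X is hidden. An optimal cover consists of $S_1$ and $\{\mathrm X\}$.

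| Row | | | | | | Read as |
|---|---|---|---|---|---|---|
| 1 | A | B | C | D | E | one set, with $*$ |
| 2 | A | B | $*$ | D | E | five singletons |
| 3 | A | **X** | $*$ | $*$ | E | five singletons |
| 4 | A | $*$ | $*$ | $*$ | $*$ | five singletons |

*Figure 1: An instance with four rows, five columns and $k=2$.*

### 3.3 Analyzing one hidden item

Fix a deterministic algorithm with $Pb\le(\log\lambda)/2000$. Let it also keep its output in memory, replacing the output by an overflow mark if it exceeds $n/\lambda^2$ indices. A memory state then has at most $2bn$ bits.

Fix the positions and contents of fewer than $n/4$ split columns. Index the other columns by $[h]$, where $h\ge n/4$. Until Lemma 3, all of these are plain. Let $V=(v_1,\dots,v_h)$, and let $M$ be the list of memory states at the ends of the $P$ scans. Then $M$ determines the output, and it has at most $2Pbn\le Bh$ bits.

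**The algorithm cannot be sure that a column has stopped.** Order the indicators $Z_{t,c}=\mathbf 1[\ell_c=t]$ by increasing $t$ and, for equal $t$, by *decreasing* $c$. Let $F_{t,c}$ be the list of indicators that precede $Z_{t,c}$, and put
$$\theta_{t,c}=\Pr[\ell_c=t\mid F_{t,c},V,M].$$

**LEMMA 1.** *Choose $c\in[h]$ uniformly and let $t=\ell_c$. With probability at least $11/12$, both $t<R$ and $\theta_{t,c}\le1/2$.*

PROOF. The list $F_{t,c}$ tells whether $\ell_c\ge t$. If not, $\theta_{t,c}=0$. If so, then given $F_{t,c}$ and $V$, the probability that $\ell_c=t$ is $\eta_t=1/(R-t+1)$. Writing $d$ for binary relative entropy, the chain rule gives
$$Bh\ \ge\ I(Z;M\mid V)=\sum_{t,c}\mathbb E\big[\mathbf 1[\ell_c\ge t]\;d(\theta_{t,c}\,\|\,\eta_t)\big].$$
For $t\le R-\sqrt R$ we have $\log(1/\eta_t)\ge24B+2$. If also $\theta>1/2$, then
$$d(\theta\,\|\,\eta_t)\ge\theta\log(1/\eta_t)-1\ge24B\theta.$$
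By the definition of $\theta_{t,c}$,
$$\mathbb E\big[\theta_{t,c}\mathbf 1[\theta_{t,c}>1/2]\big]=\Pr[\ell_c=t,\ \theta_{t,c}>1/2].$$
Summed over all $c$ and all $t\le R-\sqrt R$, these probabilities therefore total at most $h/24$. Finally, $\Pr[\ell_c>R-\sqrt R]=1/\sqrt R\le1/24$. □

**Cutting the file.** Given $t$, call rows $1,\dots,t$ the *top* of the input, and the rest its *bottom*. The top of a rewritten file is the part written while the previous top was being read. The *transcript* $\Pi_t$ consists of $M$ and the $P$ states in which the algorithm crosses from top to bottom. It has at most $2Bh$ bits.

This is the transcript of a two-party protocol between the holders of the top and the bottom. Hence each event $\Pi_t=\pi$ is the conjunction of a condition on the top of the input and a condition on its bottom. Also, the top and $M$ together determine $\Pi_t$.

The *context* $G_{t,c}$ consists of:

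- the list $F_{t,c}$;
- the values $v_j$ with $j<c$;
- the values $v_j$ with $j>c$ and $\ell_j>t$.

Note that $F_{t,c}$ identifies the columns of the last kind.

Fix $c$ and $t<R$, and condition on $F_{t,c}$ and $V$, with $\ell_c\ge t$. The top is now fixed. Every column $j\in[h]\setminus\{c\}$ that can still reach the bottom has its value in the context. So the distribution of the bottom outside column $c$ depends *only on the context*, and is independent of column $c$.

For $y\in[n]$, complete this random bottom by placing $(c,y)$ in rows $t+1,\dots,\ell'$ of column $c$, with $\ell'$ uniform in $\{t+1,\dots,R\}$, and $*$ below. For $y=\bot$, fill the bottom of column $c$ with $*$. Let $q_\pi(y)$ be the probability that the resulting bottom satisfies its condition for $\pi$. Define the set of *plausible values*
$$Y=\{y\in[n]:q_\pi(y)\ge q_\pi(\bot)/R\}.$$
This set depends only on $c$, $t$, the context and $\pi$. For $t=R$, let $Y=\emptyset$.

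**LEMMA 2.** *Let $u=12(2BR+1)$. Choose $c\in[h]$ uniformly, and let $t=\ell_c$ and $\pi=\Pi_t$. With probability at least $5/6$, we have $|Y|>n2^{-u}$.*

PROOF. We show that $Y$ usually contains $v_c$, although little is known about $v_c$.

Suppose $t<R$. Given $F_{t,c}$ and $V$, the variables $M$ and $\Pi_t$ determine each other. Bayes' rule gives
$$\theta_{t,c}=\frac{\eta_t\,q_\pi(\bot)}{\eta_t\,q_\pi(\bot)+(1-\eta_t)\,q_\pi(v_c)}.$$
If this is at most $1/2$, then $q_\pi(v_c)\ge q_\pi(\bot)/R$. By Lemma 1,
$$\Pr[v_c\in Y]\ge11/12.\tag{2}$$

Next fix any $t\in[R]$. Let $U_t$ consist of all the lengths, together with the values of the columns longer than $t$. By the chain rule,
$$\sum_cI(v_c;\Pi_t\mid U_t,v_1,\dots,v_{c-1})\le2Bh.$$
The event $\ell_c=t$ is determined by $U_t$ and has probability $1/R$. On this event, $v_c$ is uniform and independent of $(U_t,v_1,\dots,v_{c-1})$, and $G_{t,c}$ is a function of that tuple. By this independence, conditioning on $G_{t,c}$ in place of the tuple cannot increase the information. Hence
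$$\frac1h\sum_cI(v_c;\Pi_t\mid G_{t,c},\ \ell_c=t)\le2BR.$$
Return to a random $c$ with $t=\ell_c$, and put $W=(c,t,G_{t,c},\Pi_t)$. Averaging over $t$ yields $H(v_c\mid W)\ge\log n-2BR$.

Let $J$ be the event that $v_c\in Y$ and $|Y|\le n2^{-u}$. Since $W$ determines $Y$, revealing whether $J$ holds gives
$$H(v_c\mid W)\le1+\log n-u\Pr[J].$$
So $\Pr[J]\le(2BR+1)/u=1/12$. Together with (2), this proves the lemma. □

**LEMMA 3.** *Let $A_1,\dots,A_h$ be sets of possible values of $M$, and choose $c\in[h]$ uniformly. If $\Pr[M\in A_c]\ge1/3$ when all $h$ columns are plain, then $\Pr[M\in A_c]\ge\delta$ when column $c$ is split instead.*

PROOF. In both experiments, record the tuple $(c,t,F_{t,c},V,\pi)$, where $t=\ell_c$ and $\pi=\Pi_t$. Call the tuple *good* if $M\in A_c$ and $|Y|>n2^{-u}$; in particular, $t<R$. By Lemma 2, good tuples have total probability at least $1/6$ in the plain experiment.

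Take a good tuple that occurs in the plain experiment. Its first four entries are at least as likely in the split experiment, where $t$ ranges over $[R-1]$. They fix a top that satisfies its condition for $\pi$. Given these entries, $\pi$ has probability $q_\pi(\bot)$ in the plain experiment. In the split experiment it has probability
$$\frac1{n-1}\sum_{y\ne v_c}q_\pi(y)\ \ge\ \frac{|Y|-1}{nR}\,q_\pi(\bot)\ \ge\ \frac{2^{-u}}{2R}\,q_\pi(\bot).$$
The last step uses $n2^{-u}\ge2$. Indeed, $u=O(R\log R)$, so $u+\log(12R)\le R^2\le\log n$. Summing over good tuples gives probability at least $2^{-u}/(12R)\ge\delta$. □

### 3.4 Many hidden items

PROOF OF THEOREM 1. Fix the random string so that the algorithm succeeds with probability at least $2/3$ on our distribution. Let $c_1,\dots,c_{k-1}$ be the split columns, in random order. Say that an output *ignores* a column if it has not overflowed and contains none of that column's singletons. The hidden item of an ignored column is uncovered.

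With probability at least $1/3$ over the positions and contents of the split columns, the conditional probability of success is at least $1/2$. Fix such an outcome. Let $A_c$ express that the output ignores column $c$ and ignores at most $g$ of $c_1,\dots,c_{k-1}$. A successful output has singletons from at most $n/\lambda^2$ columns. So for a uniformly chosen plain column $c$,
$$\Pr[M\in A_c]\ge\tfrac12(1-4/\lambda^2)\ge\tfrac13.$$

Now run the same algorithm with one more random split column, $c_k$. Let $\mathcal E_i$ be the event that it ignores $c_i$ and ignores at most $g+1$ of $c_1,\dots,c_k$. By Lemma 3, $\Pr[\mathcal E_k]\ge\delta/3$. The split columns are exchangeable, so all the $\mathcal E_i$ have the same probability. At most $g+1$ of them can hold at once. Hence $k\delta/3\le g+1$, and (1) completes the proof. □

## 4. REPLACING THE FILTER

A *minimal perfect hash function* maps the $n'\le n$ items of the input bijectively to $[n']$. Given one, DFG can keep its covered items in a bitmap. It then makes exactly the choices it would make with a table of full names.

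**THEOREM 2.** *Suppose that $N$ and the name length are at most $n^{O(1)}$, and let*
$$\beta=\min\Big\{\log\log n+\log(1+N/n),\ \sqrt{\log n\log\log n}\Big\}.$$
*For every power of two $T$ with $1\le T\le\beta$, there is an algorithm that makes $3T$ read-only scans and uses $O(n\beta/T)$ bits. With probability $1-n^{-1+o(1)}$, it computes the number of distinct items and a minimal perfect hash function of $O(n)$ bits.*

### 4.1 Blocks and cells

Let $\mathbb F$ be a field of size $n^a$, for a large constant integer $a$. Read each name, with a 1 appended as leading coefficient, as a polynomial, and evaluate it at a common random point of $\mathbb F$. With probability at least $1-1/n$, distinct names get distinct results. We therefore treat items as field elements.

Let $K$ be a power of two with $\lambda\le K\le n^{o(1)}$. A 6-wise independent hash function gives each item a uniform pair in $[n/K]\times[K^4]$, its *block* and its *tag*. A pair that is in use is a *cell*. A block is *dirty* if one of its cells receives two distinct items, and *clean* otherwise.

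**LEMMA 4.** *With probability $1-O(K^6/n)$, the dirty blocks contain at most $n/K$ distinct items in total.*

PROOF. It suffices to count triples of items $(x,y,z)$ in which $y\ne z$ share a cell and $x$ lies in their block. The expected count is at most $n^2(K+2)/(nK^3)\le n/(2K)$.

Disjoint triples are independent. Two overlapping triples involve $j\le5$ items, and both are counted only if all $j$ share a block. The variance is thus $\sum_{j=2}^5O(n^j(K/n)^{j-1})=O(nK^4)$. Chebyshev's inequality finishes the proof. □

We can therefore afford to store the items of dirty blocks in full. The task is to find out which blocks these are.

### 4.2 Finding dirty blocks by counting

Let $f_x$ be the number of occurrences of item $x$. Here we take $K\in[\lambda,2\lambda)$.

**LEMMA 5.** *For any given collection of blocks, two scans identify the dirty ones with probability $1-O(1/n)$. They use $O\big(n+\sum_x(\log\lambda+\log(1+f_x))\big)$ bits, where $x$ ranges over the items of these blocks.*

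PROOF. The first scan counts the occurrences $f(c)$ in each cell $c$. Let $x_c$ be the first item to occur in $c$. For a random $\rho\in\mathbb F$, the second scan computes, in each block,
$$\prod_{\text{occurrences }x}(\rho-x)\qquad\text{and}\qquad\prod_{\text{cells }c}(\rho-x_c)^{f(c)}.$$
These polynomials in $\rho$ are identical exactly when the block is clean. Otherwise their values agree with probability at most $N/|\mathbb F|$, and we take a union bound over blocks.

Each block needs $O(\lambda)$ bits. Each cell needs a tag, a counter, and a bit that marks its first occurrence. The space bound follows because $\log(1+f(c))\le\sum_{x\text{ in }c}\log(1+f_x)$. □

### 4.3 Finding dirty blocks without counting

When items are very frequent, the counters are as long as the items. We then compare each occurrence in a cell with the previous one, in batches. We add the items of a group of cells into a few sums, and subtract each cell's next occurrence when it comes. Some cells will not return for a long time. Once these are few enough, we recover their items from the sums and move them to an older group, much as a generational garbage collector would. The number of cells that a group can recover is random, so that no fixed input can keep many groups waiting just above that number.

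Set
$$w=\big\lceil\sqrt{\lambda/\log\lambda}\,\big\rceil,\qquad D=1+\lceil2w\ln\lambda\rceil,\qquad Q=2^D.$$
Let $K$ be the least power of two that is at least $Q\lambda^2$. Both $\log K$ and $\lambda/w$ are $O(\sqrt{\lambda\log\lambda})$. Fix distinct elements $\alpha_c\in\mathbb F$ for the tags $c\in[K^4]$, and draw a random $\rho\in\mathbb F$.

**The algorithm.** Each block is handled separately, so we identify its cells with their tags. Every cell seen so far belongs to one *group*, and groups have levels $0,1,2,\dots$. Each level has one *open* group, which stores an item explicitly for each member.

When an open group reaches $Q$ members, it is *sealed*, and an empty open group takes its place. To seal a group:

- Draw a fresh $\xi\in[D]$ with $\Pr[\xi\ge j]=(1-1/w)^{j-1}$ for $j\in[D]$. The group's *capacity* is $r=Q2^{-\xi}$.
- Let $x_c$ be the stored item for each member $c$, and zero for other tags. Discard the items. Keep only the $r$ power sums $\sum_cx_c\alpha_c^i$, for $0\le i<r$, and the checksum $\sum_cx_c\rho^c$.

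We process two consecutive scans as one sequence. When item $y$ occurs in cell $c$:

1. If $c$ is in an open group, flag the block if its stored item differs from $y$. If $c$ is in a sealed group, subtract $y$ from $x_c$ by updating the $r+1$ sums. In either case, remove $c$ from the group.
2. If that group is sealed and now has exactly $r$ members, *dissolve* it. Solve a Vandermonde system to find the unique vector $\hat x$ that is supported on these members and has the stored power sums. Flag the block if the checksum of $\hat x$ differs from the stored one. Insert the members one at a time, with the items given by $\hat x$, into the open group of the next level.
3. Insert $c$, with item $y$, into the open group of level 0.

Flags have no effect on the rest of the run. At the end, the flagged blocks are declared dirty.

**LEMMA 6.** *For any given collection of blocks with $\nu$ cells in total, with probability $1-O(1/n)$ this procedure identifies the dirty ones using $O(n+\nu\sqrt{\lambda\log\lambda})$ bits.*

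PROOF. *Correctness.* Suppose no cell of a block has yet received two distinct items. By induction, every open group stores the true items. Likewise, every sealed vector $x$ holds the true item at each current member and zero elsewhere. Thus $\hat x=x$ at every dissolution, and a clean block is never flagged.

In a dirty block, consider the first time a cell $c$ receives an item different from its previous one. This happens in the first scan. If $c$ is in an open group, the block is flagged. Otherwise $c$ leaves a sealed group with $x_c\ne0$, and this coordinate never changes again. Every remaining member occurs in the second scan, so the group is eventually dissolved. At that time $\hat x_c=0$, so $x-\hat x\ne0$. This vector does not depend on $\rho$. The checksums therefore agree with probability at most $K^4/|\mathbb F|$, and we take a union bound over blocks.

*Memory.* Since $r\le Q/2$, each level receives at most half as many insertions as the level before. So there are $O(\log N)=O(\lambda)$ levels, and the open groups of a block take $O(Q\lambda^2)=O(K)$ bits. Over all blocks this is $O(n)$. Each cell needs $O(\log K)$ bits for its tag and group number. A sealed group needs $O(r\lambda)$ bits. It remains to show that the total capacity of the sealed groups stays below $3\nu/w+n/\lambda$.

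Fix the hash function, a time $\tau$, and a block with $\nu_0$ cells. For a group sealed by time $\tau$, let $z$ count those of its $Q$ members that do not occur between the sealing and $\tau$. The input is fixed, so $z$ is determined before the group's $\xi$ is drawn. The group *survives* to time $\tau$ exactly when $r<z$, and it then has $z$ members.

If $z\le1$, the group cannot survive. Otherwise let $j\in[D]$ be least with $Q2^{-j}<z$, so that survival means $\xi\ge j$. We have $\Pr[\xi=i]=\Pr[\xi\ge i]/w$ for $i<D$, and $\Pr[\xi=D]\le\lambda^{-2}$. Given the history before the draw,
$$\mathbb E\big[r\,\mathbf 1[\text{survives}]\big]\le\sum_{i=j}^{D-1}Q2^{-i}\,\frac{\Pr[\xi\ge j]}w+\frac1{\lambda^2}\le\frac{2z}w\Pr[\text{survives}]+\frac z{\lambda^2}.$$

Now sum over the groups. The surviving groups are disjoint, so their values of $z$ total at most $\nu_0$. Over all groups, the values of $z$ total $O(\lambda\nu_0)$. This is because a cell is counted only by groups it has joined since its latest occurrence, at most one per level. The block's expected total capacity at time $\tau$ is therefore at most $2\nu_0/w+O(\nu_0/\lambda)\le3\nu_0/w$.

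The blocks use independent draws, and each has total capacity in $[0,K^4]$. By Hoeffding's inequality, the sum over blocks exceeds its mean by $n/\lambda$ with probability at most $\exp(-2n/(\lambda^2K^7))=\exp(-n^{1-o(1)})$. A union bound over the $2N$ times completes the proof. □

### 4.4 Building the hash function

We use the following result of Hagerup and Tholey [12]. Any $j$ keys from a domain of size $L$ have a minimal perfect hash function of $O(j+\log\log L)$ bits. It can be built in $O(j+\log\log L)$ expected time, and hence, by restarting slow runs, in that many words.

PROOF OF THEOREM 2. Use Lemma 5 or Lemma 6, according to which term attains $\beta$. Give item $x$ the weight $\log\lambda+\log(1+f_x)$ in the first case, and $\sqrt{\lambda\log\lambda}$ in the second. Each weight is $O(\lambda)$. The weights total $O(n\beta)$, by concavity in the first case.

Divide the blocks into $T$ equal batches. The weight of a batch has mean $O(n\beta/T)$ and, by pairwise independence, variance $O(n\lambda^2)$. By Chebyshev's inequality, every batch has weight $O(n\beta/T)$ with probability $1-n^{-1+o(1)}$.

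Handle the batches in turn. Two scans find the dirty blocks of a batch. A third collects a distinct *key* for each of its items: the tag in a clean block, and the item itself in a dirty one. By Lemma 4, the keys of dirty blocks take $O(\lambda n/K)=O(n)$ bits. Then, one block at a time, replace the keys by a minimal perfect hash function for them.

For each block we retain this function, a bit saying whether the block is dirty, and the number of items in earlier blocks. This takes $O(n+\lambda n/K)=O(n)$ bits in all, and gives both the bijection and the count. The algorithm aborts if it would exceed its memory bound. □

## 5. EXTENSIONS

**Perfect hashing and approximate covers.** The two theorems meet when the average frequency of an item is polylogarithmic.

**COROLLARY 1.** *Fix $C\ge1$, and consider inputs with $N\le n\log^Cn$. For each of the following tasks, the least $Pb$ with which a scanning algorithm can succeed with probability $2/3$ is $\Theta(\log\log n)$:*

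1. *building in memory a minimal perfect hash function of $O(n)$ bits;*
2. *finding a cover within a factor $2\sqrt n$ of the optimum.*

PROOF. Theorem 2 gives the upper bound for the first task. For the second, add two scans with a bitmap, as in [8]. The first takes every set that has at least $\sqrt n$ uncovered items when read, and so takes at most $\sqrt n$ sets. Afterwards, each set of an optimal cover has fewer than $\sqrt n$ uncovered items. The second scan covers these with at most one set per item.

Theorem 1 gives the lower bound for the second task. For the first, suppose we have a perfect hash function. One more scan can then take every set that contains an uncovered item. On the instances of Section 3.2 this yields an optimal cover, so Theorem 1 applies again. □

**Counting distinct items.** The same bound holds when the output is a single number, provided the error probability is small.

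**COROLLARY 2.** *On the same inputs, the least $Pb$ with which a scanning algorithm can count the distinct items exactly, with error probability at most $2^{-\sqrt{\log n}}$, is $\Theta(\log\log n)$.*

PROOF. The upper bound is Theorem 2. Suppose $Pb\le(\log\lambda)/2000$, and let the algorithm hold its answer in memory. With no split columns, the answer is $n/2+1$. By Markov's inequality, at least half of the random strings give this answer on at least half of these inputs. For each such string, Lemma 3 shows that the same answer is given with probability at least $\delta$ when one random column is split. It is then wrong, and $\delta/2>2^{-\sqrt\lambda}$ by (1). □

## 6. CONCLUDING REMARKS

Some loss from the Bloom filter proposed in [9] is unavoidable: no scanning algorithm with constant $P$ and $b$ can reliably find a small, complete cover. The price of an exact replacement is nevertheless much lower than the usual $\log n$ bits per item. For items of polylogarithmic average frequency, it is $Pb=\Theta(\log\log n)$.

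For inputs of arbitrary polynomial size, we have not closed the gap between $\Omega(\log\log n)$ and $O(\sqrt{\log n\log\log n})$. By Lemma 5, a stronger lower bound would need items that repeat far more often than ours do. It would also be interesting to know what changes when the file can be read backwards, since our proof depends on the direction of the scans.
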